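# A Short Proof of the Iteration Bound for Self-Regular Interior Point Methods in Linear and Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Roos and Terlaky proved that large-update interior point methods based on a fixed self-regular function of barrier degree $q$ need $\mathcal O\big(n^{\frac{q+1}{2q}}\log\frac n\varepsilon\big)$ iterations. The methods start from a strictly feasible point whose proximity is below a threshold of size $\mathcal O(n)$. We give a short, self-contained proof of their explicit bounds for linear optimization (LO) and semidefinite optimization (SDO), with the same step sizes and with constants that are no larger. The proof compares the new scaled iterate with the average of its primal and dual parts. An arithmetic–geometric mean inequality then makes the SDO case identical to the LO case, and no matrix function has to be differentiated. Of the two conditions defining self-regularity, only the bound on the second derivative is used.

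**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Self-Regularity, Polynomial Complexity.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

We study primal-dual interior point methods (IPMs) for the LO pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and for its SDO analogue. A feasible pair with $x,s>0$ lies on the central path, with parameter $\mu>0$, when the vector $v=\sqrt{xs/\mu}$ equals the all-one vector $e$. A path-following method multiplies $\mu$ by $1-\theta$ and then takes damped steps until $v$ is again close to $e$. With the logarithmic barrier, the classical bounds are $\mathcal O(\sqrt n\log\frac n\varepsilon)$ for small updates, $\theta=\Theta(1/\sqrt n)$, and $\mathcal O(n\log\frac n\varepsilon)$ for large updates, $\theta=\Theta(1)$; see [8].

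Peng, Roos and Terlaky [7] narrowed this gap. They measure closeness by $\Psi(v)=\sum_i\psi(v_i)$, with $\psi$ *self-regular*, and they let $-\nabla\Psi(v)$ determine the search direction. Their main results are the explicit iteration bounds in [7, Theorems 3.17 and 4.14]. For a suitable $\psi$ these give $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$ iterations with large updates.

Their proof uses the convexity of $\psi(\exp\zeta)$, called *exponential convexity*, to bound the new proximity by the mean of a primal and a dual proximity. That mean is then estimated through its second derivative. For SDO the first step rests on a singular value inequality for convex functions, and the second on the divided-difference formula for the derivative of a matrix function, both quoted from [5]. For LO, a way around exponential convexity, with larger constants, is outlined in [7, Section 3.5]. Whether it can be avoided for SDO is left open at the end of [7, Section 4].

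The closest later work is the simplified analysis of Bai, El Ghami and Roos [1] for *eligible* kernel functions, extended to SDO in [4]. It also relies on exponential convexity. In addition it assumes $\psi'''<0$, which excludes all self-regular functions of growth degree $p>1$.

Our proof is organized around the vector $w=v-\frac\alpha2\nabla\Psi(v)$, an ordinary gradient step. If $u$ is the scaled point after a step of size $\alpha$, then

$$0<u\le w,\qquad \|w\|^2-\|u\|^2=\|w-v\|^2. \tag{1}$$

These relations alone force a sufficient decrease of $\Psi$. The main observation is that (1) holds unchanged for eigenvalues in SDO. One scalar estimate therefore proves both theorems of [7] and settles the question about exponential convexity.

The algorithm, its step sizes and constants, and the method of counting iterations come from [7]. The identity behind (1) in the LO case is familiar from the analysis of full Newton steps [3, 8]. The matrix inequality we need is due to Bhatia and Kittaneh [2], and we include a proof. Our contribution is to combine these into an analysis of the damped step; we are not aware of an earlier use of (1) for this purpose.

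Section 2 contains the facts needed about $\psi$. Section 3 treats LO, Section 4 treats SDO, and Section 5 compares the proof with the original one.

Products, quotients, powers and inequalities of vectors are componentwise, and $v_{\min},v_{\max}$ are the extreme entries of $v$. The norm is Euclidean for vectors and Frobenius for matrices. The identity matrix is $E$, and real eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$.

## 2 Univariate Self-Regular Functions

### 2.1 Definition

For $p,q\ge1$ let $\Upsilon=\Upsilon_{p,q}$ be the function on $(0,\infty)$ with

$$\Upsilon(1)=\Upsilon'(1)=0,\qquad \Upsilon''(t)=t^{p-1}+t^{-q-1}.$$

**Definition 2.1** ([7]). A function $\psi\in\mathcal C^2(0,\infty)$ is *self-regular*, with growth degree $p$ and barrier degree $q$, if

- **C.1** $\psi(1)=\psi'(1)=0$ and $\nu_1\Upsilon''\le\psi''\le\nu_2\Upsilon''$ for some constants $0<\nu_1\le\nu_2$;
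- **C.2** $\psi(\exp\zeta)$ is convex in $\zeta$.

*Throughout the paper we assume C.1 only.* Integrating it from $1$ gives

$$\nu_1|\Upsilon'|\le|\psi'|\le\nu_2|\Upsilon'|,\qquad \nu_1\Upsilon\le\psi\le\nu_2\Upsilon. \tag{2}$$

### 2.2 Basic Properties

**Lemma 2.2.** *For all $t>0$:*

1. $\frac{\nu_1}2(t-1)^2\le\psi(t)\le\frac1{2\nu_1}\psi'(t)^2$;
2. $t^p\le1+\frac p{\nu_1}|\psi'(t)|$ *and* $t^{-q}\le1+\frac q{\nu_1}|\psi'(t)|$;
3. $-\psi'(t)\le\nu_2t^{-q}$.

**Proof.** Since $\Upsilon''\ge1$, we have $\psi''\ge\nu_1$. Taylor's formula at $1$ gives the left inequality in part 1. At $t$ it gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac{\nu_1}2(1-t)^2\ge\psi(t)-\tfrac1{2\nu_1}\psi'(t)^2 .$$

Part 2 follows from (2) and $|\Upsilon'(t)|=\frac1p|t^p-1|+\frac1q|t^{-q}-1|$. For $t<1$ this expression is at most $1+(t^{-q}-1)=t^{-q}$, while for $t\ge1$ we have $\psi'(t)\ge0$. This proves part 3. □

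The next inequality is obtained in [7, (94)], for $t>1$, by direct calculation.

**Lemma 2.3.** *For $\vartheta\ge1$ and $t>0$,*

$$\Upsilon(\vartheta t)\le\vartheta^{p+1}\Upsilon(t)+\vartheta\Upsilon'(\vartheta)(t-1)+\Upsilon(\vartheta).$$

**Proof.** The function $t\mapsto\Upsilon(\vartheta t)-\vartheta^{p+1}\Upsilon(t)$ has second derivative $(\vartheta^{1-q}-\vartheta^{p+1})t^{-q-1}\le0$. It therefore lies below its tangent at $t=1$. □

## 3 Primal-Dual Methods for LO and Their Complexity

### 3.1 The Proximity

For a positive vector $v\in\mathbb R^n$ put

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \sigma=\|\nabla\Psi(v)\|.$$

Summing part 1 of Lemma 2.2 yields

$$\tfrac{\nu_1}2\|v-e\|^2\le\Psi(v)\le\tfrac1{2\nu_1}\sigma^2. \tag{3}$$

Replacing $\mu$ by $(1-\theta)\mu$ multiplies $v$ by $\vartheta=(1-\theta)^{-1/2}$. The effect on $\Psi$ is as follows.

**Lemma 3.1.** *If $\Psi(v)\le\tau$, then*

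$$\Psi(\vartheta v)\le\psi_0(\theta,\tau,n):=\nu_2\Big(\vartheta^{p+1}\frac\tau{\nu_1}+\vartheta\Upsilon'(\vartheta)\sqrt{\frac{2n\tau}{\nu_1}}+n\Upsilon(\vartheta)\Big).$$

**Proof.** By (2), $\Psi(\vartheta v)\le\nu_2\sum_i\Upsilon(\vartheta v_i)$. Apply Lemma 2.3 to each term. Then use $\sum_i\Upsilon(v_i)\le\tau/\nu_1$, from (2), and $\sum_i(v_i-1)\le\sqrt n\,\|v-e\|\le\sqrt{2n\tau/\nu_1}$, from (3). □

### 3.2 The Algorithm

At a strictly feasible point, with $v=\sqrt{xs/\mu}$, write $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The search direction is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=-\nabla\Psi(v). \tag{4}$$

Thus $d_x$ and $d_s$ are the orthogonal projections of $-\nabla\Psi(v)$ onto the null space and the row space of $A\,\mathrm{diag}(x/v)$. In particular,

$$\|d_x\|\le\sigma,\qquad\|d_s\|\le\sigma,\qquad\|d_x-d_s\|=\sigma. \tag{5}$$

Two step sizes are used in [7]. To describe them, suppose $\sigma>0$ and let

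$$M(\xi)=\nu_2\big((v_{\max}+\xi)^{p-1}+(v_{\min}-\xi)^{-q-1}\big),\qquad 0\le\xi<v_{\min}.$$

This function is positive and increasing, and its integral diverges at $v_{\min}$. The first step size is the unique $\alpha^*\in(0,v_{\min}/\sigma)$ with

$$\int_0^{\alpha^*\sigma}M(\xi)\,d\xi=\sigma, \tag{6}$$

which is equation (47) of [7]. The second is $\hat\alpha=\nu_5\,\sigma^{-\frac{q+1}q}$, where, with $\kappa_p=1+p/\nu_1$ and $\kappa_q=1+q/\nu_1$,

$$\frac1{\nu_5}=\max\Big\{p+2\nu_2\kappa_p,\ \Big(1+\frac1{\nu_1}\Big)(q+2\nu_2\kappa_q)\Big\}. \tag{7}$$

This is the constant $\nu_5$ of [7, Lemma 3.11]. We allow both step sizes and everything between them.

> **Primal-Dual Algorithm**
>
> **Input:** $\tau\ge1/\nu_1$; $\ 0<\theta<1$; $\ 0<\varepsilon<n$; a strictly feasible $(x,y,s)$ with $\Psi(v)\le\tau$ for $\mu=1$.
>
> While $n\mu\ge\varepsilon$:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(v)\ge\tau$: solve (4), choose $\alpha\in[\hat\alpha,\alpha^*]$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$.

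An *iteration* is one pass through the inner loop. There $\sigma^2\ge2\nu_1\tau\ge2$ by (3), so the next lemma shows that a step size can always be chosen.

**Lemma 3.2.** *If $\sigma\ge1$, then $\hat\alpha\le\alpha^*$.*

**Proof.** Put $\ell=(\kappa_q\sigma)^{-1/q}$, $L=(\kappa_p\sigma)^{1/p}$ and $\rho=\hat\alpha\sigma=\nu_5\sigma^{-1/q}$. Part 2 of Lemma 2.2 gives $\ell\le v_{\min}$ and $v_{\max}\le L$. We have $L\ge1$ and $\rho\le\nu_5$, and Bernoulli's inequality gives $\kappa_q^{1/q}\le1+1/\nu_1$. Hence, by (7),

$$L/\rho\ge p+2\nu_2\kappa_p,\qquad \ell/\rho\ge q+2\nu_2\kappa_q .$$

In particular $\rho<\ell\le v_{\min}$. For $z>k\ge1$, Bernoulli's inequality also gives

$$(1+1/z)^k\le(1-1/z)^{-k}\le(1-k/z)^{-1}=1+\frac k{z-k}.$$

Therefore

$$\begin{aligned}
\int_0^\rho M(\xi)\,d\xi&\le\frac{\nu_2L^p}p\Big(\big(1+\tfrac\rho L\big)^p-1\Big)+\frac{\nu_2\ell^{-q}}q\Big(\big(1-\tfrac\rho\ell\big)^{-q}-1\Big)\\
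&\le\frac{\nu_2\kappa_p\sigma}{L/\rho-p}+\frac{\nu_2\kappa_q\sigma}{\ell/\rho-q}\le\sigma .
\end{aligned}$$

Comparison with (6) completes the proof. □

### 3.3 The Proximity after a Step

The central estimate concerns vectors only, so it will serve for SDO as well.

**Lemma 3.3.** *Let $v>0$, $\sigma>0$, $0<\alpha\le\alpha^*$ and $w=v-\frac\alpha2\nabla\Psi(v)$. Every vector $u$ satisfying (1) has*

$$\Psi(u)\le\Psi(v)-\tfrac14\alpha\sigma^2 .$$

**Proof.** Let $r=\|w-v\|=\alpha\sigma/2$, so that $2r<v_{\min}$. For $0\le\xi\le 2r$ put $I(\xi)=[v_{\min}-\xi,\,v_{\max}+\xi]$. By C.1 and part 3 of Lemma 2.2,

$$\psi''(t)\le M(\xi)\quad\text{and}\quad-\psi'(t)/t\le M(\xi)\qquad\text{for }t\in I(\xi). \tag{8}$$

*From $v$ to $w$.* For $\zeta\in[0,1]$ the entries of $v+\zeta(w-v)$ lie in $I(\zeta r)$. Taylor's formula and (8) give

$$\Psi(w)-\Psi(v)\le-r\sigma+r^2\int_0^1(1-\zeta)M(\zeta r)\,d\zeta\le-r\sigma+\frac{r^2}2\int_0^1M(\zeta r)\,d\zeta .$$

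The last step holds because $M$ is increasing, so that $\int_0^1(\frac12-\zeta)M(\zeta r)\,d\zeta\le0$.

*From $w$ to $u$.* By (1), the numbers $h_i=w_i^2-u_i^2$ are nonnegative and sum to $r^2$. Also $(w_i-u_i)^2\le h_i\le r^2$. The function $t_i(\zeta)=\sqrt{w_i^2-\zeta h_i}$ is concave on $[0,1]$ and runs from $w_i$ down to $u_i$. Hence $w_i-\zeta r\le t_i(\zeta)\le w_i$, and so $t_i(\zeta)\in I(r+\zeta r)$. Since $t_i'=-h_i/(2t_i)$, (8) gives

$$\Psi(u)-\Psi(w)=\sum_i\frac{h_i}2\int_0^1\frac{-\psi'(t_i(\zeta))}{t_i(\zeta)}\,d\zeta\le\frac{r^2}2\int_0^1M(r+\zeta r)\,d\zeta .$$

Adding the two estimates and using (6), we obtain

$$\Psi(u)-\Psi(v)\le-r\sigma+\frac r2\int_0^{2r}M(\xi)\,d\xi\le-\frac{r\sigma}2=-\frac{\alpha\sigma^2}4. \qquad\square$$

**Theorem 3.4.** *Let $\Psi(v)\ge1/\nu_1$ and $\alpha\in[\hat\alpha,\alpha^*]$. Then the step is strictly feasible, and the new scaled point $u$ satisfies*

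$$\Psi(u)\le\Psi(v)-\frac{\nu_5}4\big(2\nu_1\Psi(v)\big)^{\frac{q-1}{2q}}. \tag{9}$$

**Proof.** The new iterates are $\frac xv(v+\alpha d_x)$ and $\frac sv(v+\alpha d_s)$. Both are positive, by (5) and $\alpha\sigma<v_{\min}$. The average of $v+\alpha d_x$ and $v+\alpha d_s$ is $w$, so $w>0$ and

$$u^2=(v+\alpha d_x)(v+\alpha d_s)=w^2-\tfrac{\alpha^2}4(d_x-d_s)^2 .$$

Together with (5), this proves (1). By Lemma 3.3 the proximity falls by at least $\frac14\hat\alpha\sigma^2=\frac{\nu_5}4\sigma^{\frac{q-1}q}$. Now apply (3). □

### 3.4 Complexity of the Algorithm

**Theorem 3.5.** *Let $\psi$ satisfy C.1, and let the input be as specified in the algorithm. Then the number of iterations is at most*

$$\frac{8q\,(2\nu_1)^{-\frac{q-1}{2q}}}{\nu_5(q+1)}\ \psi_0(\theta,\tau,n)^{\frac{q+1}{2q}}\ \Big\lceil\frac1\theta\log\frac n\varepsilon\Big\rceil. \tag{10}$$

*The output is strictly feasible and has duality gap at most $\varepsilon\big(1+\sqrt{2\tau/(n\nu_1)}\big)^2$. For $\psi=\Upsilon_{p,q}$ one may take $\nu_1=\nu_2=1$, and then $1/\nu_5=\max\{3p+2,\,6q+4\}$.*

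**Proof.** Put $\gamma=\frac{q+1}{2q}\le1$ and $\beta=\frac{\nu_5}4(2\nu_1)^{1-\gamma}$. Then (9) reads $\Psi(u)-\Psi(v)\le-\beta\Psi(v)^{1-\gamma}$. By concavity of $t^\gamma$,

$$\Psi(u)^\gamma\le\Psi(v)^\gamma+\gamma\Psi(v)^{\gamma-1}\big(\Psi(u)-\Psi(v)\big)\le\Psi(v)^\gamma-\gamma\beta .$$

After each update of $\mu$ we have $\Psi\le\psi_0$, by Lemma 3.1. Since $\Psi$ is nonnegative, the ensuing inner loop makes at most $\psi_0^\gamma/(\gamma\beta)$ passes. There are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ updates, because $1-\theta<\exp(-\theta)$. The product of these two numbers is (10).

At termination $n\mu<\varepsilon$ and $\Psi(v)\le\tau$. The gap is $\mu\|v\|^2$, and (3) gives $\|v\|\le\sqrt n+\sqrt{2\tau/\nu_1}$. The last assertion is (7). □

The bound of [7, Theorem 3.17] is (10) with $\nu_1$ in place of $2\nu_1$ and with the number of inner iterations rounded up. It is therefore implied by (10).

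**Corollary 3.6.** *In Theorem 3.5, keep $p,\nu_1,\nu_2$ fixed and let $\varepsilon\le n/2$. The number of iterations is*

- $\mathcal O\big(q\,n^{\frac{q+1}{2q}}\log\frac n\varepsilon\big)$ *if $\theta$ is fixed and $\tau=\mathcal O(n)$;*
- $\mathcal O\big(q\sqrt n\log\frac n\varepsilon\big)$ *if $\theta=\Theta(1/\sqrt n)$, $\theta\le\frac12$ and $\tau=\mathcal O(1)$.*

*For $\psi=\Upsilon_{p,q}$ with $q=\log n$ and $n\ge3$, the first bound is $\mathcal O(\sqrt n\log n\log\frac n\varepsilon)$.*

**Proof.** On $[1,\vartheta]$ we have $\Upsilon''\le2\vartheta^{p-1}$, and $\vartheta-1\le\vartheta\theta$. Hence $\vartheta\Upsilon'(\vartheta)\le2\vartheta^{p+1}\theta$ and $\Upsilon(\vartheta)\le\vartheta^{p+1}\theta^2$. It follows that

$$\psi_0\le\nu_2\vartheta^{p+1}\big(\theta\sqrt n+\sqrt{2\tau/\nu_1}\big)^2 .$$

This is $\mathcal O(n)$ in the first case and $\mathcal O(1)$ in the second, uniformly in $q$. Moreover $1/\nu_5=\mathcal O(q)$ by (7). Finally, $n^{1/(2q)}$ is constant when $q=\log n$. □

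**Remark 3.7.** The count uses the step only through (9). It therefore holds for any line search that keeps strict feasibility and does at least as well as $\hat\alpha$. The assumption $v_{\max}>1$ made in [7, Remark 3.6] is not needed.

## 4 Primal-Dual Methods for Semidefinite Optimization

### 4.1 The Proximity and the Search Direction

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with the $A_j$ linearly independent. The SDO pair is

$$\min\{\mathrm{Tr}(CX):\mathrm{Tr}(A_jX)=b_j\ \forall j,\ X\succeq0\},\qquad\max\Big\{b^Ty:\sum_jy_jA_j+S=C,\ S\succeq0\Big\}.$$

As in [7], we use the Nesterov–Todd scaling [6]. For $X,S\succ0$, let $D$ be the positive definite square root of $X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. Then $D^2SD^2=X$, and we may set

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_S=\frac{D\,\Delta S\,D}{\sqrt\mu}.$$

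Let $v$ be the vector of eigenvalues of $V$, in any order. Since $V^2=D^{-1}XSD/\mu$, the $v_i^2$ are the eigenvalues of $XS/\mu$. In particular $\mathrm{Tr}(XS)=\mu\|v\|^2$, and an update of $\mu$ multiplies $v$ by $\vartheta$.

The proximity is $\Psi(v)$, and $\sigma,\hat\alpha,\alpha^*$ are computed from $v$ as before. Let $\psi'(V)$ be the matrix with the eigenvectors of $V$ and the eigenvalues $\psi'(v_i)$, so that $\|\psi'(V)\|=\sigma$. The algorithm is that of Section 3.2, with (4) replaced by the following system in symmetric matrices:

$$\mathrm{Tr}(A_j\Delta X)=0\ \ \forall j,\qquad\sum_j\Delta y_jA_j+\Delta S=0,\qquad D_X+D_S=-\psi'(V).$$

Here $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto $\mathrm{span}\{DA_jD\}$ and its orthogonal complement. Consequently

$$\|D_X\|\le\sigma,\qquad\|D_S\|\le\sigma,\qquad\|D_X-D_S\|=\sigma. \tag{11}$$

### 4.2 Complexity of the Algorithm

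All that remains is to establish (1) for eigenvalues. For this we use the following form of the arithmetic–geometric mean inequality.

**Lemma 4.1** (Bhatia and Kittaneh [2]). *If $F,G\succ0$, then $\sqrt{\lambda_i(FG)}\le\lambda_i\big(\frac{F+G}2\big)$ for every $i$.*

**Proof.** Let $t=\sqrt{\lambda_i(FG)}$. As $F^{1/2}GF^{1/2}$ is similar to $FG$, the matrix $F^{1/2}GF^{1/2}-t^2E$ is positive semidefinite on some subspace of dimension $i$. The same is then true of the congruent matrix $G-t^2F^{-1}$, and hence of

$$F+G-2tE=(G-t^2F^{-1})+(F^{1/2}-tF^{-1/2})^2 .$$

The Courant–Fischer theorem gives $\lambda_i(F+G)\ge2t$. □

**Theorem 4.2.** *Let $\psi$ satisfy C.1, let $\tau\ge1/\nu_1$, $0<\theta<1$ and $0<\varepsilon<n$, and start from a strictly feasible $(X,y,S)$ with $\Psi(v)\le\tau$ for $\mu=1$. Then every step of the SDO algorithm is strictly feasible and satisfies (9). The conclusions of Theorem 3.5 and Corollary 3.6 hold with the same constants.*

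**Proof.** Consider one step, and put $F=V+\alpha D_X$ and $G=V+\alpha D_S$. Both matrices are positive definite, by (11) and $\alpha\sigma<v_{\min}$. The new iterates are

$$X_+=\sqrt\mu\,DFD,\qquad S_+=\sqrt\mu\,D^{-1}GD^{-1}.$$

So the step is strictly feasible, and $X_+S_+/\mu$ is similar to $FG$. The new scaled eigenvalues are therefore $u_i=\sqrt{\lambda_i(FG)}>0$.

The average $\frac12(F+G)=V-\frac\alpha2\psi'(V)$ has the eigenvalues $w_i=v_i-\frac\alpha2\psi'(v_i)$. Number the entries of $v$ so that $w_1\ge\dots\ge w_n$. Then Lemma 4.1 says that $u\le w$. Moreover, by (11),

$$\|w\|^2-\|u\|^2=\tfrac14\|F+G\|^2-\mathrm{Tr}(FG)=\tfrac14\|F-G\|^2=\tfrac14\alpha^2\sigma^2=\|w-v\|^2 .$$

This is (1), so Lemma 3.3 and (3) give (9). The proofs of Theorem 3.5 and Corollary 3.6 use only (9), statements about the vector $v$, and the formula $\mu\|v\|^2$ for the gap. They apply without change. □

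Theorem 4.2 contains [7, Theorem 4.14]. It also covers functions that satisfy C.1 but not C.2, such as the example $t^2-t-\log t$ from [7].

## 5 Concluding Remarks

The orders of the iteration bounds are those of [7]; what has changed is the proof. Lemma 4.1 and a trace identity replace three matrix arguments of the original:

- the convexity and exponential convexity of $\mathrm{Tr}\,\psi(X)$ [7, Proposition 4.4];
- the differentiation of matrix functions [7, Lemma 4.9];
- the resulting second-derivative estimate [7, Lemma 4.11].

On the scalar side, Lemma 3.3 replaces the two auxiliary majorants of the proximity and the lemma on their minimization. It also makes a separate treatment of functions violating C.2 unnecessary. The growth of the proximity after an update of $\mu$ reduces to the tangent inequality for one concave function.

The Nesterov–Todd scaling enters at one essential point. It makes the average of the scaled primal and dual iterates a function of $V$, so that its eigenvalues are known exactly. We make no claim for other symmetrization schemes.

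## References

[1] Y.Q. Bai, M. El Ghami and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM J. on Optimization*, 15(1):101–128, 2004.

[2] R. Bhatia and F. Kittaneh. On the singular values of a product of operators. *SIAM J. on Matrix Analysis and Applications*, 11(2):272–277, 1990.

[3] Zs. Darvay. New interior point algorithms in linear programming. *Advanced Modeling and Optimization*, 5(1):51–92, 2003.

[4] M. El Ghami, Y.Q. Bai and C. Roos. Kernel-function based algorithms for semidefinite optimization. *RAIRO Operations Research*, 43(2):189–199, 2009.

[5] R.A. Horn and C.R. Johnson. *Topics in Matrix Analysis.* Cambridge University Press, 1991.

[6] Y.E. Nesterov and M.J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22(1):1–42, 1997.

[7] J. Peng, C. Roos and T. Terlaky. Self-regular proximities and new search directions for linear and semidefinite optimization. AdvOl-Report No. 2000/1, McMaster University, 2000. Journal version: *Mathematical Programming*, 93:129–171, 2002. Statement and equation numbers refer to the report.

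[8] C. Roos, T. Terlaky and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization.* John Wiley & Sons, Chichester, 1997.
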